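# Vector-Valued Mean-Variance Frontiers in Continuous Time: How Conservative Systems Divide the Price of Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-variance problem for an $n$-dimensional linear state equation with bounded deterministic coefficients and nondegenerate control-dependent noise. Its frontier has $n$ principal prices of risk $k_1,\dots,k_n$. For a class of systems that we call conservative, which includes any collection of accounts fed by independent markets, the scalar formula of Zhou and Li becomes the conservation law $\prod_i(1+k_i^2)=\exp\int_0^T\rho\,dt$. We determine how this total is divided. On a finite horizon, explicit subspace inequalities describe, up to closure, all the prices obtained by varying the matrix that weights the variance. For independent markets, the closure of the set of vectors $(\log(1+k_i^2))_i$ is a convex polytope. On long horizons, for constant, periodic or ergodic coefficients whose path is known in advance, we compute all Lyapunov exponents of the singular stochastic Riccati equation and the growth rates of all the prices. Nonlinear state equations with a conservative linearization are covered in the limit of small risk.

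**Key Words.** Mean-variance, Efficient frontier, Stochastic Riccati equation, Control-dependent noise, Lyapunov exponents, Harder–Narasimhan filtration.

**AMS Classification.** Primary 93E20, Secondary 91G10, 37H15.

## 1. Introduction

Markowitz's theory [24] summarizes a market by its efficient frontier. Zhou and Li [30] computed the frontier in continuous time, using the embedding of Li and Ng [21] to reach a linear-quadratic (LQ) problem with no running cost. They found that the excess mean equals $k$ times the standard deviation, where

$$1+k^2=\exp\int_0^T\rho(t)\,dt \tag{1.1}$$

and $\rho$ is the squared instantaneous Sharpe ratio. Later work treats random coefficients [22], semimartingale prices [5], cone constraints [8] and certain nonlinear wealth equations [15]. In all these models wealth is a single number.

The LQ problem in [30, Section 4], however, has an $n$-dimensional state. The authors note that it is the scalar state of the portfolio model that makes their Riccati equation easy to solve, and they propose nonlinear state equations as a next step. A vector state arises when one fund serves several cohorts, or when gains pass through several accounts. It also arises in the minimum-variance model of human movement [13]. Riccati equations characterize the optimal control in such problems [29], and stationary versions can be computed by semidefinite programming [1]. These results do not say what replaces (1.1).

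The closest explicit results concern mean-square stabilization with constant coefficients. For one noisy channel, the threshold is the sum of the unstable eigenvalues [4], [9], [26]. For several channels there is a majorization criterion when an encoder may be designed [6], and there are subspace criteria for digital channels [25]. Stabilizability at arbitrary rates is characterized in [23]. Such results concern only the slowest decay rate, whereas a frontier depends on the whole spectrum of the Riccati solution. For the deterministic Riccati equation, contraction in the Riemannian metric is a basic tool [3]. Gaubert and Qu [11] showed that this contraction fails for the general stochastic equation.

The aim of this paper is to find the multidimensional form of (1.1), with time-varying coefficients. We call a system *conservative* if a certain trace, which for $n=1$ is the number $\rho$ of [30], does not depend on the inner product used to compute it. Then $\prod_i(1+k_i^2)=\exp\int\rho\,dt$. This identity is elementary, but it forces the Riccati flow to be nonexpansive in the sense of majorization, and that leads to our two main results for conservative systems.

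The first (Theorems 5.1 and 5.2) is a multiplicative ergodic theorem for the Riccati flow along ergodic coefficient paths. All its exponents are identified as the slopes of a polygon built from the invariant subspaces of the uncontrolled equation. The second (Theorems 6.1 and 6.2) holds on any finite horizon, for bounded measurable coefficients. It describes the possible frontiers up to closure, and shows for independent markets that they form a convex polytope. To our knowledge, neither result has appeared before.

Several ideas come from elsewhere. Our nonexpansiveness proof is a matrix version of the Crandall–Tartar argument [7]. Ergodic theorems for nonexpansive maps are due to Karlsson and Margulis [17], and the issue here is to identify the limit. The polygon is of Harder–Narasimhan type [12], and related subspace conditions govern Brascamp–Lieb inequalities [2]. For independent markets with constant coefficients and $A=0$, the Riccati equation is a gradient flow of the kind analyzed by Hirai and Sakabe [14]. Our proofs use no gradient structure. Section 6 is modeled on Kirwan's convexity theorem [19] and on the use of auxiliary flags in [10], [16] and [20]. Its passage to exterior powers is in the spirit of [28].

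Section 2 formulates the problem, and Section 3 derives the frontier and the conservation law. Section 4 studies the Riccati flow. Sections 5 and 6 treat long and finite horizons. Section 7 considers nonlinear state equations, and Section 8 concludes.

## 2. Problem Formulation

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. A control is *admissible* if it is $\mathbb R^m$-valued, progressively measurable, and $\|u\|^2=\mathbb E\int_0^T|u|^2dt<\infty$.

**Notation.** A prime denotes transposition. For $P\ge0$ we write $|x|_P^2=x'Px$, and $p_1(P)\le\dots\le p_n(P)$ are the eigenvalues. For $P>0$, $\pi_V^P$ is the $P$-orthogonal projection onto a subspace $V$, and $\pi_V=\pi_V^I$. We write $\det P|_V$ for the determinant of the restricted form in a Euclidean orthonormal basis of $V$. A basis is *adapted* to a chain of subspaces if each member of the chain is spanned by part of the basis. Any two chains have a common adapted basis.

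The state equation is

$$dx=[A(t)x+B(t)u]\,dt+\sum_{j=1}^dD_j(t)u\,dW^j,\qquad x(0)=x_0\in\mathbb R^n. \tag{2.1}$$

The coefficients are deterministic, measurable and bounded, and for some $\delta>0$,

$$\sum_jD_j(t)'D_j(t)\ge\delta I. \tag{2.2}$$

Let $\Phi(t,s)$ be the transition matrix of $\dot x=Ax$. The riskless path is $\bar x(t)=\Phi(t,0)x_0$.

**Definition 2.1.** Given a weight $H>0$, put $\operatorname{Var}_Hx(T)=\mathbb E|x(T)-\mathbb Ex(T)|_H^2$. The *frontier* is the function

$$v_H(z)=\inf\{\operatorname{Var}_Hx(T):\ \mathbb Ex(T)=\bar x(T)+z\}.$$

Suppressing $t$, define for $P>0$

$$K(P)=\sum_jD_j'PD_j,\qquad \Theta(P)=K(P)^{-1}B'P,\qquad F(P)=PBK(P)^{-1}B'P.$$

**Definition 2.2.** The system is *conservative* if, for every $t$, the number

$$\rho(t)=\operatorname{tr}[K(P)^{-1}B'PB]=\operatorname{tr}[P^{-1}F(P)] \tag{2.3}$$

does not depend on $P>0$.

We assume this from now on, unless stated otherwise. A nonnegative matrix is bounded by its trace times the identity, so

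$$0\le F(P)\le\rho P,\qquad B'PB\le\rho K(P). \tag{2.4}$$

The second inequality extends to $P\ge0$ by continuity.

For a subspace $V$, let $U_V=\{u:D_ju\in V\text{ for all }j\}$. These are the controls whose risk lies in $V$. Let $\rho(V)=\rho(t,V)$ be the trace (2.3) for the system with controls restricted to $U_V$. Lemma 4.1 shows that this number is also independent of $P$.

Every scalar system is conservative. The following is our main multidimensional example.

**Example 2.1 (independent markets).** Take finitely many markets as in [30], with excess returns $dR_a=\beta_a(t)dt+\sigma_a(t)dW_a$, independent Brownian motions $W_a$, and $\sigma_a\sigma_a'$ uniformly positive definite. Stocks within one market may be correlated. Gains from market $a$ are credited to $n$ accounts along the columns of a matrix $C_a(t)$, with $C_a'C_a$ uniformly positive definite:

$$dx=Ax\,dt+\sum_aC_au_a\,dR_a .$$

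Here $u_a$ is a matrix whose rows are portfolios. Put $L_a=\operatorname{range}C_a$ and $\rho_a=\beta_a'(\sigma_a\sigma_a')^{-1}\beta_a$. Evaluating $x'F(P)x=\max_u(2x'PBu-|u|^2_{K(P)})$ market by market gives

$$P^{-1}F(P)=\sum_a\rho_a\pi^P_{L_a},\qquad \rho(V)=\sum_a\rho_a\dim(V\cap L_a). \tag{2.5}$$

In particular, the system is conservative.

**Example 2.2 (errors of execution).** Let $\Gamma$ be a finite group of orthogonal $m\times m$ matrices. Take one noise for each $g\in\Gamma$, with $D_g=\sigma Bg$, and assume (2.2). Then $K(P)$ commutes with $\Gamma$. Hence $m=\operatorname{tr}(K^{-1}K)=\sigma^2|\Gamma|\operatorname{tr}(K^{-1}B'PB)$, and the system is conservative.

Two conservative systems acting on the same state, with separate controls and independent noises, form a conservative system. Both $F$ and $\rho(V)$ add.

## 3. The Auxiliary Problem and a Conservation Law

As in [30], the auxiliary problem is to minimize $\mathbb E|x(T)-\gamma|_H^2$. Its Riccati equation is

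$$-\dot P=A'P+PA-F(P),\qquad P(T)=H. \tag{3.1}$$

The right side is locally Lipschitz on $\{P>0\}$. By (2.4), the matrix $\tilde P(t)=\Phi(t,T)'P(t)\Phi(t,T)$ satisfies $0\le d\tilde P/dt\le\rho\tilde P$. Thus (3.1) has a unique absolutely continuous positive definite solution $P(t)=\mathcal R_{t,T}(H)$ on $[0,T]$, and

$$e^{-\int_t^T\rho}\,\Phi(T,t)'H\Phi(T,t)\le\mathcal R_{t,T}(H)\le\Phi(T,t)'H\Phi(T,t). \tag{3.2}$$

For a state started from $x$ at time $t$, Itô's formula gives

$$\mathbb E|x(T)|_H^2=|x|^2_{P(t)}+\mathbb E\int_t^T|u+\Theta(P)x(s)|^2_{K(P)}\,ds. \tag{3.3}$$

So $|x|^2_{P(t)}$ is the minimal cost. It follows that $\mathcal R_{t,T}$ is order preserving and positively homogeneous. By (2.3),

$$\log\det\mathcal R_{t,T}(H)=\log\det H+\int_t^T(2\operatorname{tr}A-\rho)\,ds. \tag{3.4}$$

Put $\Pi(H)=\tilde P(0)$, so that $0<\Pi(H)\le H$. Choose an $H$-orthonormal basis $e_1,\dots,e_n$ in which $\Pi(H)$ is diagonal, with entries $(1+k_i^2)^{-1}$ and $0\le k_1\le\dots\le k_n$. We call the $e_i$ *principal axes* and the $k_i$ *principal prices of risk*. We write $\kappa(H)=(\log(1+k_i^2))_{i\le n}$.

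**Theorem 3.1.** *For a conservative system and $z=\sum z_ie_i$,*

$$v_H(z)=\sum_{i=1}^n\frac{z_i^2}{k_i^2},\qquad\prod_{i=1}^n(1+k_i^2)=\exp\int_0^T\rho(t)\,dt. \tag{3.5}$$

*Here $0/0=0$, and a positive number divided by zero is $+\infty$. When $v_H(z)$ is finite, it is attained by $u=\Theta(P(t))(\Phi(t,T)\gamma-x)$, where $\gamma=\bar x(T)+\sum_{k_i>0}(1+k_i^{-2})z_ie_i$.*

*Proof.* Write $\gamma=\bar x(T)+g$ and apply (3.3) to $x(t)-\Phi(t,T)\gamma$. Every control with excess mean $z$ satisfies

$$\operatorname{Var}_Hx(T)+|z-g|_H^2-|g|_{\Pi(H)}^2\ge0\quad\text{for all }g. \tag{3.6}$$

Optimizing over $g$ gives $\operatorname{Var}_Hx(T)\ge\sum z_i^2/k_i^2$.

The feedback with target $\bar x(T)+g^*$ gives equality in (3.6) at $g^*$. The gradient in $g$ therefore vanishes there, so its excess mean has coordinates $g_i^*k_i^2/(1+k_i^2)$. Substitution in (3.6) proves attainment. The product formula follows from (3.4) and Liouville's formula. $\square$

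For constant coefficients, conservativity is necessary for a law of this kind. Without it, (3.1) is still solvable for small $T$, and $\sum_i\kappa_i(H)=T\operatorname{tr}[H^{-1}F(H)]+o(T)$. If this sum is independent of $H$ for all small $T$, the system is conservative.

## 4. Structure of the Riccati Flow

For a subspace $V$ with basis matrix $X$, set

$$\phi(P,V)=\operatorname{tr}[(X'PX)^{-1}X'F(P)X]=\operatorname{tr}[\pi_V^PP^{-1}F(P)].$$

This is unchanged when $P$ is scaled. Its values on two $P$-orthogonal complements sum to $\rho$. If $P$ solves (3.1) and $\dot X=AX$, then

$$\frac d{dt}\log\det(X'PX)=\phi(P,\operatorname{range}X). \tag{4.1}$$

In this section the coefficients are frozen at one time, except in Lemma 4.2(b).

**Lemma 4.1.** *The number $\rho(V)$ is independent of $P$, and $\rho(V)=\inf_{P>0}\phi(P,V)$. If $\Theta(P)V\subset U_V$, then $\phi(P,V)=\rho(V)$.*

*Proof.* Let $L=\pi_{V^\perp}$. Then $\ker K(L)=U_V$, and (2.4) gives $BU_V\subset V$. Choose a $K(P)$-orthonormal basis $w_i$ of $\mathbb R^m$ that diagonalizes $K(L)$, with entries $\delta_i\ge0$. Evaluate (2.3) at $P+sL$ and let $s\to\infty$:

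$$\rho=\sum_i\frac{|Bw_i|_P^2+s|Bw_i|_L^2}{1+s\delta_i}\ \longrightarrow\ \sum_{\delta_i=0}|Bw_i|_P^2+\sum_{\delta_i>0}\frac{|Bw_i|_L^2}{\delta_i}.$$

The first sum is $\rho(V)$. The second is the trace of $B'LB$ relative to $K(L)$ on $\mathbb R^m/U_V$, which does not involve $P$. This proves independence.

Since $(P+sL)x=Px$ on $V$,

$$\phi(P+sL,V)=\sum_i\frac{|\pi_V^PBw_i|_P^2}{1+s\delta_i}.$$

This decreases from $\phi(P,V)$ to $\rho(V)$. Finally, $\Theta(P)x=\sum_i(x'PBw_i)w_i$. Hence $\Theta(P)V\subset U_V$ means that all terms with $\delta_i>0$ vanish. $\square$

The infimum may be taken over a countable dense set, so $\rho(t,V)$ is jointly measurable.

For $P,Q>0$, let $s_k(P,Q)$ be the sum of the logarithms of the $k$ largest eigenvalues of $Q^{-1}P$. Equivalently,

$$s_k(P,Q)=\max_{\dim G=k}\log\frac{\det P|_G}{\det Q|_G}.$$

Thus $s_k$ increases with $P$ and satisfies the triangle inequality.

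**Lemma 4.2.** (a) *If $G$ is spanned by eigenvectors of $Q^{-1}P$ for its $k$ largest eigenvalues, then $\phi(P,G)\ge\phi(Q,G)$.*

(b) *Every $\mathcal R=\mathcal R_{t,T}$ satisfies $s_k(\mathcal R(P),\mathcal R(Q))\le s_k(P,Q)$.*

*Proof.* Let $G^-$ be the $Q$-orthogonal complement of $G$. It is also the $P$-orthogonal complement. Both assertions are unaffected by scaling $Q$, so assume $P\ge Q$ on $G$ and $P\le Q$ on $G^-$. Let $M$ be the form that equals $P$ on $G$, equals $Q$ on $G^-$, and makes these spaces orthogonal. Then $M\ge P$ and $M\ge Q$.

(a) For $x\in G$ we have $Mx=Px$. Since $K(M)\ge K(P)$, it follows that $x'F(M)x\le x'F(P)x$. The same argument applies to $Q$ on $G^-$. Hence

$$\rho=\phi(M,G)+\phi(M,G^-)\le\phi(P,G)+\phi(Q,G^-)=\phi(P,G)+\rho-\phi(Q,G).$$

(b) Monotonicity and (3.4) give

$$s_k(\mathcal RP,\mathcal RQ)\le s_k(\mathcal RM,\mathcal RQ)\le s_n(\mathcal RM,\mathcal RQ)=s_n(M,Q)=s_k(P,Q).\qquad\square$$

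The next lemma describes $F$ when a spectral gap opens. It needs no control of the eigenvalues on either side of the gap.

**Lemma 4.3.** *Let $0<k<n$, $P_N>0$ and $p_k(P_N)/p_{k+1}(P_N)\to0$. Suppose that the spectral subspace $V_N$ for the $k$ smallest eigenvalues converges to $V$, and that $G_N$ converges to a complement of $V$. Then*

$$\liminf_N\phi(P_N,G_N)\ge\rho-\rho(V).$$

*Proof.* Fix $Q>0$. Let $\hat G_N$ be spanned by $Q$-orthonormal eigenvectors of $Q^{-1}P_N$ for its $n-k$ largest eigenvalues. If $w$ is one of them, its eigenvalue $\lambda$ is at least $p_{k+1}/\|Q\|$. For a unit vector $x\in V_N$,

$$|x'Qw|=|x'P_Nw|/\lambda\le(p_k/\lambda)^{1/2}\to0.$$

So $\hat G_N$ converges to the $Q$-orthogonal complement of $V$. By Lemma 4.2(a),

$$\phi(P_N,\hat G_N)\ge\phi(Q,\hat G_N)\to\rho-\phi(Q,V). \tag{4.2}$$

Let $M_N$ be the projection onto $\hat G_N$ along $V_N$, minus the projection onto $G_N$ along $V_N$. These maps are uniformly bounded, vanish on $V_N$, take values in $V_N$, and satisfy $(I+M_N)G_N=\hat G_N$. Therefore

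$$|M_Nx|_{P_N}\le p_k^{1/2}\|M_N\|\,|\pi_{V_N^\perp}x|\le\|M_N\|(p_k/p_{k+1})^{1/2}|x|_{P_N}.$$

Consequently the $P_N$-orthogonal projections onto $G_N$ and $\hat G_N$ differ by $o(1)$ in the $P_N$-operator norm. By (2.4), $\phi(P_N,G_N)-\phi(P_N,\hat G_N)\to0$. Combine this with (4.2), and optimize over $Q$ using Lemma 4.1. $\square$

## 5. Solution on Long Horizons

Let $(\tau_t)_{t\in\mathbb R}$ be a jointly measurable, measure-preserving, ergodic flow on a probability space $(\Xi,\mu)$. Let $A,B,D_j$ be bounded measurable functions on $\Xi$ that satisfy (2.2) and Definition 2.2 at every point. Each $\xi$ defines a system (2.1) with deterministic coefficients $A(\tau_t\xi)$, $B(\tau_t\xi)$, $D_j(\tau_t\xi)$. This includes constant, periodic and quasi-periodic coefficients.

An *invariant family* is a measurable assignment of subspaces $V(\xi)$ of constant dimension, defined on an invariant set of full measure, such that $\Phi^\xi(t,0)V(\xi)=V(\tau_t\xi)$. Its *degree* is

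$$\deg V=\int_\Xi\big[\rho(\xi,V(\xi))-2\operatorname{tr}(A(\xi)\pi_{V(\xi)})\big]\,d\mu .$$

For constant coefficients these are the $A$-invariant subspaces, and $\deg V=\rho(V)-2\operatorname{tr}(A|_V)$.

Let $\mathcal P$ be the least concave function on $[0,n]$ lying above all the points $(\dim V,\deg V)$. Write $P_T(\xi)=\mathcal R^\xi_{0,T}(I)$.

**Theorem 5.1.** *Under these assumptions, let $0=n_0<\dots<n_q=n$ be the vertices of $\mathcal P$ and $\nu^1>\dots>\nu^q$ its slopes. For each $l$ there is an almost everywhere unique invariant family $V_l$ of dimension $n_l$ and degree $\mathcal P(n_l)$. These families are nested. For all $\xi$ in an invariant set of full measure, $P_T(\xi)^{1/T}$ converges to a matrix with eigenvalues $e^{-\nu^l}$ of multiplicities $n_l-n_{l-1}$, and*

$$\lim_{T\to\infty}\frac1T\log\min_u\mathbb E|x(T)|^2=-\nu^l\qquad\text{for }x_0\in V_l(\xi)\setminus V_{l-1}(\xi). \tag{5.1}$$

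*Proof.* We first construct exponents and subspaces from the flow. We then show that they are the slopes and vertices of $\mathcal P$.

*Step 1: existence of exponents.* We have $P_{T+S}(\xi)=\mathcal R^\xi_{0,T}(P_S(\tau_T\xi))$. By (3.2), monotonicity and homogeneity, there is a constant $c$ such that

$$e^{-cS}P_T\le P_{T+S}\le e^{cS}P_T, \tag{5.2}$$

$$e^{-ct}\Phi'P_T(\tau_t\xi)\Phi\le P_{T+t}(\xi)\le\Phi'P_T(\tau_t\xi)\Phi,\qquad\Phi=\Phi^\xi(t,0). \tag{5.3}$$

Put $a_T(\xi)=s_k(P_T(\xi),I)$. Lemma 4.2(b) gives $a_{T+S}(\xi)\le a_T(\xi)+a_S(\tau_T\xi)$, and $|a_T|\le ncT$. By Kingman's subadditive ergodic theorem [18] and (5.2), $a_T/T$ converges almost everywhere. By (5.3) the limit is invariant under the flow, hence constant. So there are numbers $\nu_1\ge\dots\ge\nu_n$ with

$$T^{-1}\log p_i(P_T(\xi))\to-\nu_i$$

on an invariant set of full measure. By (3.4) and Birkhoff's theorem, $\sum_i\nu_i=\deg\mathbb R^n$.

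We use the deterministic part of Oseledets' theorem [27, Proposition 1.3]. Suppose that $X_N$ are invertible matrices, $\sup_N\|X_{N+1}X_N^{-1}\|<\infty$, and the $N$th roots of the singular values of $X_N$ have positive limits. Then $(X_N'X_N)^{1/N}$ has a limit $\Lambda$. Moreover, for $x\ne0$, $|X_Nx|^{2/N}$ tends to the largest eigenvalue of $\Lambda$ on whose eigenspace $x$ has a nonzero component.

By (5.2) this applies to $X_N=P_N^{1/2}$. The conclusion extends to real $T$ by (5.2) and the operator monotonicity of $P\mapsto P^{1/T}$. For now, let $\nu^l$ denote the distinct values of the $\nu_i$, and let $V_l(\xi)$ be the sum of the eigenspaces of $\Lambda(\xi)$ for $e^{-\nu^1},\dots,e^{-\nu^l}$. Then (5.1) holds, and (5.3) shows that the $V_l$ are invariant families.

Write $\nu(x)=\nu^l$ on $V_l\setminus V_{l-1}$, and let $f_1,\dots,f_n$ be a basis adapted to $(V_l(\xi))$. The $P_T$-Gram matrix of the vectors $e^{\nu(f_i)T/2}f_i$ has entries of size at most $e^{o(T)}$ and determinant $e^{o(T)}$. So all its eigenvalues are $e^{o(T)}$. Uniformly in the coefficients $b_i$,

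$$\Big|\sum_ib_if_i\Big|^2_{P_T}=e^{o(T)}\sum_ie^{-\nu(f_i)T}b_i^2. \tag{5.4}$$

*Step 2: an upper bound for every degree.* Let $V$ be an invariant family of dimension $k$. Let $\dot X=AX$, where $X(0)$ is an orthonormal basis of $V(\xi)$. Then $\frac d{dt}\log\det X'X=2\operatorname{tr}(A\pi_V)$. By (4.1) and Lemma 4.1,

$$\log\det P_T(\xi)|_{V(\xi)}\le\int_0^T[2\operatorname{tr}(A\pi_V)-\rho(V)](\tau_t\xi)\,dt.$$

Choose the basis in (5.4) adapted to $V(\xi)$ as well. Birkhoff's theorem gives, almost everywhere,

$$\deg V\le\sum_{f_i\in V(\xi)}\nu(f_i)\le\nu_1+\dots+\nu_k. \tag{5.5}$$

If $k=\dim V_l$, equality throughout forces $V=V_l$ almost everywhere.

*Step 3: equality for $V=V_l$.* Suppose $0<k=\dim V_l<n$, and put $\sigma(P)=\sum_{i>k}\log p_i(P)$. Consider the solution $P(t)=P_{T-t}(\tau_t\xi)$ of (3.1). By (3.2), $\sigma(P(t))$ is Lipschitz in $t$, with a constant $c_1$ independent of $T$ and $\xi$.

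Where $p_k<p_{k+1}$ the function $\sigma$ is smooth. At almost every such time,

$$-\frac d{dt}\sigma(P(t))=2\operatorname{tr}(A\pi_G)-\phi(P(t),G), \tag{5.6}$$

where $G$ is the spectral subspace for the $n-k$ largest eigenvalues.

If $P_S(\xi)$ has this gap, define $h_S(\xi)$ as the right side of (5.6), evaluated at $P_S(\xi)$ with the coefficients at $\xi$. Otherwise put $h_S(\xi)=c_1$. Then $h$ is bounded and measurable, and $\sigma(P_T(\xi))\le\int_0^Th_{T-t}(\tau_t\xi)\,dt$. Invariance of $\mu$ yields

$$\frac1T\int_\Xi\sigma(P_T)\,d\mu\le\frac1T\int_0^T\!\!\int_\Xi h_S\,d\mu\,dS. \tag{5.7}$$

For almost every $\xi$, Step 1 shows that $p_k(P_S)/p_{k+1}(P_S)\to0$ and that the lower spectral subspace tends to $V_l(\xi)$. The coefficients in $h_S(\xi)$ do not depend on $S$, so Lemma 4.3 gives

$$\limsup_{S\to\infty}h_S\le2\operatorname{tr}(A\pi_{V_l^\perp})-\rho+\rho(V_l).$$

Apply bounded convergence to the left side of (5.7) and Fatou's lemma to the right side. We obtain

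$$-\sum_{i>k}\nu_i\le\deg V_l-\deg\mathbb R^n.$$

Hence $\deg V_l\ge\nu_1+\dots+\nu_k$.

By (5.5), the concave polygon with slopes $\nu_i$ lies above every point $(\dim V,\deg V)$. We have just shown that each of its vertices is such a point. It is therefore $\mathcal P$. Uniqueness was proved in Step 2. $\square$

For $B=0$ the theorem gives the Lyapunov exponents and the Oseledets filtration of $\dot x=Ax$. Comparing the two filtrations gives the frontier.

**Theorem 5.2.** *In the setting of Theorem 5.1, for almost every $\xi$ and every $H>0$, the numbers $T^{-1}\log(1+k_i^2)$ converge as $T\to\infty$. With multiplicity, their limits are*

$$\nu^l+2\lambda,\qquad l=1,\dots,q,$$

*where $\lambda$ runs through the Lyapunov exponents of $\dot x=Ax$ on $V_l/V_{l-1}$. For constant coefficients, these are the real parts of the eigenvalues of $A$ on that quotient.*

*Proof.* The numbers $1+k_i^2$ are the eigenvalues of $\Phi'H\Phi$ relative to $\mathcal R_{0,T}(H)$, where $\Phi=\Phi(T,0)$. Up to constant factors, these two forms are comparable to $\Phi'\Phi$ and $P_T$.

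Choose a basis $f_i$ adapted to both $(V_l)$ and the Oseledets filtration. Let $\lambda(f_i)$ be the Lyapunov exponent of $f_i$. Then (5.4) holds for $P_T$. It also holds for $\Phi'\Phi$, with $-2\lambda(f_i)$ in place of $\nu(f_i)$. By the min–max principle, the limits are the numbers $\nu(f_i)+2\lambda(f_i)$.

The same diagonal estimate, applied to $\operatorname{dist}(\Phi x,\Phi V_{l-1})$, identifies the numbers $\lambda(f_i)$ with $f_i\in V_l\setminus V_{l-1}$ as the exponents on the quotient. $\square$

As an example, consider one market:

$$dx=Ax\,dt+bu\,(\theta\,dt+dW),\qquad\theta\ne0\text{ constant}.$$

Assume that $b\notin V$ almost everywhere for each proper invariant family $V$. For constant coefficients this is controllability. Then $\mathcal P$ arises from the polygon for $B=0$ by raising its right endpoint by $\theta^2$ and taking the concave majorant. If $\lambda_i$ are the Lyapunov exponents of $\dot x=Ax$, the limits in Theorem 5.2 are

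$$(\nu+2\lambda_i)^+,\qquad\text{where }\sum_i(\nu+2\lambda_i)^+=\theta^2. \tag{5.8}$$

The slowest decay rate $\nu$ is positive exactly when $\theta^2/2>\sum_i\lambda_i^+$. For constant coefficients this agrees with the known threshold [4], [26].

## 6. Efficient Frontiers on a Finite Horizon

Return to bounded measurable coefficients on $[0,T]$. Replacing $x(t)$ by $\Phi(T,t)x(t)$ preserves the frontier and conservativity. So we may assume $A=0$, in which case $\Pi=\mathcal R_{0,T}$. Put

$$\bar\rho(V)=\int_0^T\rho(t,V)\,dt,\qquad\bar\rho=\bar\rho(\mathbb R^n).$$

In the original coordinates, $\bar\rho(V)=\int_0^T\rho(t,\Phi(t,T)V)\,dt$. We first ask when all the prices can be made equal.

**Proposition 6.1.** (a) *If $\bar\rho(V)\le\bar\rho\dim V/n$ for every $V$, there are weights $H_N>0$ with $\kappa_i(H_N)\to\bar\rho/n$ for all $i$.*

(b) *If the inequality is strict whenever $0\ne V\ne\mathbb R^n$, then $\Pi(H)=e^{-\bar\rho/n}H$ has a solution $H>0$, unique up to scaling.*

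*Proof.* (a) Extend the coefficients periodically and apply Theorem 5.1 on the circle. Invariant families are constant subspaces, so $\mathcal P$ is linear. The only nonempty invariant set is the whole circle. Hence the iterates of $\Pi$ satisfy $N^{-1}\log\|\Pi^N(I)\|\to-\bar\rho/n$.

Fix $c<\bar\rho/n$ and choose $N$ with $e^{cN}\Pi^N(I)\le I/2$. Let $\Psi(H)=I+e^c\Pi(H)$. By continuity and homogeneity, $s^{-1}\Psi^N(sI)\to e^{cN}\Pi^N(I)$ as $s\to\infty$. So $\Psi^N(sI)\le sI$ for some $s\ge1$.

The increasing sequence $\Psi^j(I)$ is therefore bounded. Its limit $H$ is a fixed point of $\Psi$, so $\Pi(H)\le e^{-c}H$. Thus every $\kappa_i(H)\ge c$, while their sum is $\bar\rho$. Let $c\uparrow\bar\rho/n$.

(b) *Existence.* Normalize $\|H_N\|=1$ and pass to a limit $H\ge0$. If $H>0$, we are done. Otherwise let $V=\ker H$, with $0<k=\dim V<n$, and let $G=V^\perp$.

The matrices $P_N(t)=\mathcal R_{t,T}(H_N)$ lie between $e^{-\bar\rho}H_N$ and $H_N$. So they satisfy the hypotheses of Lemma 4.3 for each $t$. By (4.1) and Fatou's lemma,

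$$\frac{(n-k)\bar\rho}n=\lim_N\log\frac{\det H_N|_G}{\det\Pi(H_N)|_G}=\lim_N\int_0^T\phi(P_N(t),G)\,dt\ge\bar\rho-\bar\rho(V).$$

This contradicts strictness.

*Uniqueness.* Suppose $H_1,H_2$ are nonproportional solutions. Scale them so that $H_1\le H_2$ and $V=\ker(H_2-H_1)$ is nonzero and proper. For $x_0\in V$, let $(x,u)$ minimize $\mathbb E|x(T)|_{H_2}^2$. The minimal costs for $H_1$ and $H_2$ agree at $x_0$, so $x(T)\in V$ almost surely.

With $L=\pi_{V^\perp}$, Itô's formula and (2.4) give

$$\frac d{dt}\mathbb E|x|_L^2\ge-2\rho\,\mathbb E|x|_L^2+\tfrac12\mathbb E|u|^2_{K(L)}.$$

Since $\mathbb E|x(T)|_L^2=0$, it follows that $x(t)\in V$ and $u(t)\in U_V(t)$ almost everywhere.

The mean of $x$ solves $\dot y=-B\Theta(P)y$, where $P(t)=\mathcal R_{t,T}(H_2)$. As $x_0$ runs through a basis of $V$, so does $y(t)$. Since $\mathbb Eu=-\Theta(P)y$, we get $\Theta(P(t))V\subset U_V(t)$ for almost every $t$. Lemma 4.1 and (4.1) now give $\bar\rho(V)=\bar\rho\dim V/n$, again a contradiction. $\square$

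We now prescribe unequal prices. A *flag* $\mathcal Z$ is a chain $0=Z_0\subset\dots\subset Z_n$ with $\dim Z_i=i$. For a subspace $V$, put

$$J(V,\mathcal Z)=\{i:V\cap Z_i\ne V\cap Z_{i-1}\}.$$

Let $\Delta(\mathcal Z)$ be the set of vectors $\kappa_1\le\dots\le\kappa_n$ such that

$$\sum_{i=1}^n\kappa_i=\bar\rho,\qquad\sum_{i\in J(V,\mathcal Z)}\kappa_i\ge\bar\rho(V)\quad\text{for every }V. \tag{6.1}$$

There are only $2^n$ possible index sets, and $V=Z_1$ gives $\kappa_1\ge0$. So $\Delta(\mathcal Z)$ is a convex polytope, possibly empty.

We say that $H$ *realizes* $(\mathcal Z,\kappa)$ if $\kappa(H)=\kappa$ and its principal axes can be chosen with $Z_i=\operatorname{span}(e_1,\dots,e_i)$.

**Theorem 6.1.** *For every conservative system (2.1)–(2.2) on $[0,T]$, the following hold.*

(a) *If $H$ realizes $(\mathcal Z,\kappa)$, then $\kappa\in\Delta(\mathcal Z)$.*

(b) *Every $\kappa\in\Delta(\mathcal Z)$ is a limit of vectors $\kappa(H_N)$.*

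(c) *If $\kappa\in\Delta(\mathcal Z)$ and the inequalities (6.1) are strict for $0\ne V\ne\mathbb R^n$, then exactly one weight, up to scaling, realizes $(\mathcal Z,\kappa)$.*

*Proof.* (a) Let $J=J(V,\mathcal Z)=\{j_1<\dots<j_k\}$. Let $Y_J\subset\bigwedge^k\mathbb R^n$ be spanned by the vectors $e_{i_1}\wedge\dots\wedge e_{i_k}$ with $i_1<\dots<i_k$ and $i_r\le j_r$ for all $r$. These vectors are orthogonal for the forms induced by both $H$ and $\Pi(H)$. Since $\kappa$ is increasing,

$$\log\frac{|\omega|_H^2}{|\omega|^2_{\Pi(H)}}\le\sum_{i\in J}\kappa_i,\qquad0\ne\omega\in Y_J. \tag{6.2}$$

The space $V$ has a basis whose $r$th vector lies in $Z_{j_r}$. The exterior product $\omega$ of this basis belongs to $Y_J$. By (4.1) and Lemma 4.1, the left side of (6.2) is then at least $\bar\rho(V)$.

(b), (c) Extend the system to $[-1,0]$ by $n-1$ independent markets, with $L_i=Z_i$ and $\rho_i=\kappa_{i+1}-\kappa_i$. To keep the numbers of controls and noises fixed, run the two systems side by side on $[-1,T]$, and set the matrix $B$ of each to zero outside its own interval.

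Let $S$ be the Riccati map of $[-1,0]$. By (2.5), a $Q$-orthonormal basis adapted to $\mathcal Z$ stays orthogonal along the solution with terminal value $Q$. In this basis,

$$S(Q)=\operatorname{diag}(e^{\kappa_i-\kappa_n}).$$

Thus $H$ realizes $(\mathcal Z,\kappa)$ exactly when $S(\Pi(H))=e^{-\kappa_n}H$.

The extended system has Riccati map $S\circ\Pi$. Summation by parts shows that its function $\bar\rho(\cdot)$ is

$$\bar\rho(V)+\sum_{i<n}(\kappa_{i+1}-\kappa_i)\dim(V\cap Z_i)=\bar\rho(V)+\kappa_n\dim V-\sum_{i\in J(V,\mathcal Z)}\kappa_i. \tag{6.3}$$

At $V=\mathbb R^n$ this equals $n\kappa_n$. So (6.1) is precisely the hypothesis of Proposition 6.1 for the extended system, and (c) follows.

In case (b), the proposition gives $H_N$ such that all eigenvalues of $e^{\kappa_n}S(\Pi(H_N))$ relative to $H_N$ tend to one. Relative to $\Pi(H_N)$, the same form has eigenvalues exactly $e^{\kappa_i}$. Hence $\kappa(H_N)\to\kappa$. $\square$

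For independent markets, a single flag in general position accounts for all frontiers.

**Theorem 6.2.** *In Example 2.1, the closure of $\{\kappa(H):H>0\}$ is a convex polytope. It equals $\Delta(\mathcal Z)$ for almost every flag $\mathcal Z$, with respect to the rotation-invariant measure.*

*Proof.* We show that, for each fixed $H$, the vector $\kappa=\kappa(H)$ lies in $\Delta(\mathcal Z)$ for almost every $\mathcal Z$. Applying this to a countable dense set of such vectors gives one inclusion. Theorem 6.1(b) gives the other.

Let $\mathcal Z^0$ be a flag of principal axes of $H$. For $\varepsilon>0$, let $\mathcal B_\varepsilon$ be the set of invertible matrices $g$ such that

$$\bar\rho(V)\ge\sum_{i\in J(V,g\mathcal Z^0)}\kappa_i+\varepsilon\quad\text{for some }V. \tag{6.4}$$

Dimensions of intersections are upper semicontinuous. So (2.5), (6.3), Fatou's lemma and compactness of the Grassmannian show that $\mathcal B_\varepsilon$ is relatively closed. It suffices to prove that every line through $I$ meets it in a finite set, since it is then Lebesgue null.

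Suppose instead that $g_N=I+s_NM\in\mathcal B_\varepsilon$ for infinitely many distinct $s_N$, with subspaces $V_N$ in (6.4). We may assume that they share one index set $J$, of size $k$. Let $\omega_N$ span $\bigwedge^kV_N$. Pass to a subsequence for which $X=\operatorname{span}\{\omega_N\}$ has the least possible dimension. Then any subspace containing infinitely many $\omega_N$ contains $X$.

Put $d_a(t)=\limsup_N\dim(V_N\cap L_a(t))$. Infinitely many $\omega_N$, and hence all of $X$, lie in the span of the exterior products having at least $d_a(t)$ factors in $L_a(t)$.

Let $P(t)=\mathcal R_{t,T}(H)$. By (2.5),

$$\frac d{dt}|\omega|_{P}^2=\sum_a\rho_a\langle\omega,\mathcal N_a\omega\rangle_P,$$

where $\mathcal N_a$ is the extension of $\pi_{L_a}^P$ to $\bigwedge^k\mathbb R^n$ as a derivation. In a $P$-orthonormal basis adapted to $L_a$, the operator $\mathcal N_a$ is diagonal and counts the factors in $L_a$. Thus $\langle\omega,\mathcal N_a\omega\rangle_P\ge d_a|\omega|_P^2$ on $X$. By Fatou's lemma, every nonzero $\omega\in X$ satisfies

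$$\log\frac{|\omega|_H^2}{|\omega|^2_{\Pi(H)}}\ge\int_0^T\sum_a\rho_ad_a\,dt\ge\limsup_N\bar\rho(V_N)\ge\sum_{i\in J}\kappa_i+\varepsilon. \tag{6.5}$$

On the other hand, $\omega_N\in(\bigwedge^kg_N)Y_J$. The linear map

$$Y_J\to\big(\textstyle\bigwedge^k\mathbb R^n\big)/X,\qquad y\mapsto\big(\bigwedge^k(I+sM)\big)y,$$

is polynomial in $s$ and fails to be injective at every $s_N$. It therefore fails to be injective at $s=0$. So $X\cap Y_J\ne0$, and (6.5) contradicts (6.2). $\square$

Consider a fund that trades in one market and divides its gains among $n$ accounts with a common interest rate. Suppose that the shares $c_1(t),\dots,c_n(t)$ sum to one and are linearly independent real-analytic functions on $[0,T]$. The vector $c(t)$ lies in a given proper subspace at only finitely many times, so $\bar\rho(V)=0$ for every proper $V$.

By Theorem 6.1(c), every division of $\bar\rho$ into $n$ positive parts is then realized. In particular, there is one weight $H$, up to scaling, for which the frontier is

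$$\operatorname{Var}_Hx(T)=\frac{|\mathbb Ex(T)-\bar x(T)|_H^2}{\exp\big(\frac1n\int_0^T\rho\,dt\big)-1}. \tag{6.6}$$

This is the frontier of [30] with $\rho$ replaced by $\rho/n$. Take the market used there, with $\rho=0.16$, and a horizon of ten years. The common price of risk is $1.99$ for one account, $1.11$ for two, and $0.70$ for four.

## 7. Nonlinear State Equations

Consider

$$dx=[f(t,x)+B(t,x)u]\,dt+\sum_jD_j(t,x)u\,dW^j. \tag{7.1}$$

Assume that the coefficients are measurable, that $f(t,0)$ is bounded, and that $f_x,B,D_j$ are bounded and Lipschitz in $x$, uniformly in $t$. Assume (2.2) uniformly in $(t,x)$. Each admissible $u$ gives a unique solution $x^u$, because (7.1) is a Lipschitz equation driven by continuous semimartingales.

Let $\bar x=x^0$. The *linearization* is the system (2.1) with coefficients $f_x,B,D_j$ evaluated along $\bar x$.

**Theorem 7.1.** *Suppose in addition that the linearization is conservative, with principal axes $e_i$ and prices $k_i$. Then, for $\ell=\sum\ell_ie_i$,*

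$$\lim_{s\downarrow0}\frac1s\sup\big\{\ell'H(\mathbb Ex^u(T)-\bar x(T)):\ \operatorname{Var}_Hx^u(T)\le s^2\big\}=\Big(\sum_ik_i^2\ell_i^2\Big)^{1/2}.$$

*Proof.* Let $y^u$ be the response of the linearization from zero, and put $r^u=x^u-\bar x-y^u$. The usual estimates give $\mathbb E\sup_t|x^u-\bar x|^2\le C\|u\|^2$. Apart from the linear term $f_x(t,\bar x)r^u$, the coefficients in the equation for $r^u$ are bounded by

$$C\min(1,|x^u-\bar x|)\,(|x^u-\bar x|+|u|). \tag{7.2}$$

The Burkholder–Davis–Gundy and Gronwall inequalities give $\mathbb E|r^u(T)|\le C\|u\|^2$.

For $u=sw$ with $w$ fixed, (7.2) is at most $C|r^u|+Cs\min(1,|x^u-\bar x|)(|y^w|+|w|)$. Gronwall's inequality and dominated convergence give $r^{sw}(T)/s\to0$ in $L^2$. By Theorem 3.1, the asserted limit is the maximum of $\ell'H\mathbb Ey^w(T)$ subject to $\operatorname{Var}_Hy^w(T)\le1$. Take a maximizer $w$, use $u=\eta sw$ with $\eta<1$, and let $s\downarrow0$ and then $\eta\uparrow1$. This proves the lower bound.

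For the upper bound, let $\dot\gamma=f(t,\gamma)$ with $\gamma(T)=\mathbb Ex^u(T)$. Itô's formula and (2.2) give

$$\frac d{dt}\mathbb E|x^u-\gamma|^2\ge-C\,\mathbb E|x^u-\gamma|^2+\frac\delta2\mathbb E|u|^2.$$

Hence $\|u\|^2\le C\operatorname{Var}_Hx^u(T)$.

Take feasible controls $u_s$ along any sequence $s\downarrow0$. Along a subsequence, $u_s/s$ converges weakly to some $w$. The variables $(x^{u_s}(T)-\bar x(T))/s$ are bounded in $L^2$ and differ from $y^{u_s/s}(T)$ by $O(s)$ in $L^1$. They therefore converge weakly to $y^w(T)$. Their means converge, and $\operatorname{Var}_Hy^w(T)\le1$ by weak lower semicontinuity. Theorem 3.1 completes the proof. $\square$

The small-risk prices of (7.1) thus obey the conservation law and Theorem 6.1. Suppose further that (7.1) is autonomous and conservative at every state, and that $\mu$ is an ergodic invariant probability for $\dot x=f(x)$. Then Theorem 5.2 gives the growth rates of these prices for $\mu$-almost every $x_0$. The small-risk limit is taken before $T\to\infty$.

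## 8. Concluding Remarks

For conservative systems, the Zhou–Li formula fixes the product of the numbers $1+k_i^2$. The individual prices are governed by the same formula applied to the controls whose risk stays in a subspace. The resulting numbers $\rho(V)$ determine the possible frontiers on a finite horizon, up to closure. Together with the uncontrolled dynamics, they determine all growth rates along ergodic coefficient paths.

Three restrictions remain. First, correlated markets that credit different directions are in general not conservative. Second, the coefficient path is known in advance, as in [30]; coefficients revealed over time lead to a backward stochastic Riccati equation, for which (3.4) need not hold. Third, for nonlinear equations we have determined only the slope of the frontier at its riskless point. We also do not know whether Theorem 6.2 extends from independent markets to every conservative system.
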